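\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ot}{\,\tilde\otimes\,}
\newcommand{\kr}{\otimes_{\mathrm{Kr}}}
\newcommand{\hK}{\widehat K}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Consistency for Tests of Covariance Separability in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separability of the covariance of matrix-variate data can be tested by whitening the sample with the separable maximum likelihood estimator and measuring its departure from sphericity. Masak, Mayrhofer and Radoji\v{c}i\'c (2026) showed that the resulting Monte Carlo test is consistent against dense alternatives in high dimensions. We give a short proof of their theorem. The statistic is determined by a monotone seminorm of the inverse of the estimator. Two one-sided matrix inequalities therefore suffice, one for the data and one for the simulated samples. The proof needs four moments instead of eight, involves no perturbation expansion, and quotes no convergence result for the estimator. The same seminorm gives the consistency of the angular version of the test, with one assumption fewer than before.
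\end{abstract}

\section{Introduction}

Spectrograms, images and space-time measurements are usually stored as $p\times q$ matrices. The covariance $\Sigma$ of such an observation has of order $p^2q^2$ entries, too many to estimate from a sample of realistic size $N$. A common remedy is to suppose that it is separable, that is,
\[
\Sigma=\Sigma_1\ot\Sigma_2
\]
for a row covariance $\Sigma_1$ and a column covariance $\Sigma_2$. This is a strong restriction, and it should be checked against the data.

The likelihood ratio test \citep{lu2005,mitchell2006} serves this purpose only if $N\ge pq$, and the test of \citet{aston2017} is designed for functional data. For the regime $pq\asymp N$, \citet{masak2026} and \citet{sung2026} proposed to whiten the observations by the matrix normal maximum likelihood estimator (MMLE) $\hK=\hS_1\ot\hS_2$. The distance of the whitened empirical covariance from the identity is then compared with its values on simulated reference samples. The main theorem of \citet[Theorem~2]{masak2026} says that this \emph{elliptical test} is consistent against dense alternatives. Their proof approximates the statistic from both sides. It expands the whitening error in terms of $\hK^{-1/2}$, and then computes the mean and the variance of the remaining term under an eighth moment condition.

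Consistency requires less: the observed statistic must not be too small, and the simulated ones must not be too large. The statistic is increasing in $\hK^{-1}$ for the Loewner order, so each requirement reduces to a matrix inequality. Our proof has three steps:
\begin{enumerate}
\item a law of large numbers gives the limit of the statistic when the whitening is known;
\item for the data, the inequality $x+1/x\ge2$ shows that estimated whitening cannot lower this limit;
\item for a reference sample, the likelihood equations bound $\hK$ from below by means of the smallest empirical variance in a rank-one direction, so estimated whitening cannot raise the limit.
\end{enumerate}
The last step is easy because rank-one directions have only $p+q\asymp\sqrt N$ parameters. The one random matrix result used in this proof is the standard fact that an empirical covariance has bounded spectral norm when $pq\asymp N$, on which the original proof also relies.

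We also recover the consistency of the \emph{angular test} \citep[Theorem~3]{masak2026}, in which every whitened observation is scaled to unit length. After cancelling the radii, this statistic falls under the Gaussian case of the same law of large numbers.

Section~\ref{sec:prelim} fixes the notation and introduces the seminorm. Section~\ref{sec:ell} states the main theorem and its three lemmas, and Section~\ref{sec:art} compares the argument with earlier ones. Section~\ref{sec:ang} treats the angular test, and a brief discussion follows. The proofs are in the appendices. Those of the main theorem and its lemmas form Sections~\ref{app:lln}--\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

Let $d=pq$. We equip $\R^{p\times q}$ with the inner product $\langle A,B\rangle=\tr(A^\top B)$ and regard operators on this space as $d\times d$ matrices. Thus $X\otimes X$ maps $A$ to $\langle X,A\rangle X$, and $\Sigma_1\ot\Sigma_2$ maps $A$ to $\Sigma_1A\Sigma_2^\top$. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\preceq$ for the Loewner order, and $I$ for an identity of any size. For a $k\times k$ matrix $A$, put
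\[
\tau(A)=\tr(A)/k\qquad\&\qquad\|A\|_\tau=\|A\|_F/\sqrt k .
\]
Dimensions, covariances and distributions may all depend on $N$.

The data $X_1,\dots,X_N\in\R^{p\times q}$ are i.i.d.\ and absolutely continuous, with mean zero and positive definite covariance $\Sigma$. Their empirical covariance is $\hS=N^{-1}\sum_nX_n\otimes X_n$. The MMLE $\hK=\hS_1\ot\hS_2$ minimizes
\begin{equation}\label{eq:lik}
\tau(\Omega^{-1}\hS)+\tau(\log\Omega)
\end{equation}
over separable positive definite $\Omega$. Almost surely it exists and is unique once $N\ge\lfloor p/q+q/p\rfloor+2$ \citep{soloveychik2016,drton2021}, which in our regime holds for all large $N$. It satisfies the likelihood equations \citep{dutilleul1999}
\begin{equation}\label{eq:mmle}
\hS_1=\frac1{Nq}\sum_{n=1}^NX_n\hS_2^{-1}X_n^\top\qquad\&\qquad
\hS_2=\frac1{Np}\sum_{n=1}^NX_n^\top\hS_1^{-1}X_n .
\end{equation}
The pseudo-true parameter $K=\Sigma_1\ot\Sigma_2$ solves the same equations with expectations in place of sample averages. Define the whitened covariances
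\[
\widehat C=\hK^{-1/2}\hS\hK^{-1/2}\qquad\&\qquad C=K^{-1/2}\Sigma K^{-1/2}.
\]
Multiplying the first equation in \eqref{eq:mmle} by $\hS_1^{-1}$ and taking the trace, and doing the same for the population equation, gives
\begin{equation}\label{eq:trace}
\tau(\widehat C)=\tau(C)=1 .
\end{equation}

Finally, let $S=N^{-1}\sum_n\xi_n\otimes\xi_n$ for any $\xi_1,\dots,\xi_N\in\R^{p\times q}$. On self-adjoint operators $P$ we define the seminorm $\|P\|_S=\|S^{1/2}PS^{1/2}\|_\tau$. Then $\|I\|_S=\|S\|_\tau$ and
\begin{equation}\label{eq:gram}
\|P\|_S^2=\tau(PSPS)=\frac1{N^2d}\sum_{n,m=1}^N\langle\xi_n,P\xi_m\rangle^2 .
\end{equation}
We will use two properties:
\begin{equation}\label{eq:props}
\|P\|_S\le\|S\|_2\|P\|_\tau
\qquad\&\qquad
0\preceq P\preceq Q\ \Rightarrow\ \|P\|_S\le\|Q\|_S .
\end{equation}
The first follows from $\|AB\|_F\le\|A\|_2\|B\|_F$. The second holds because $\tr(B^2)-\tr(A^2)=\tr\big((B-A)(B+A)\big)\ge0$ whenever $0\preceq A\preceq B$.

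\section{The Elliptical Test}\label{sec:ell}

\begin{definition}[\citealp{masak2026}]
The elliptical statistic is $T_N=\|\widehat C-I\|_\tau^2$. Fix $M\ge1$, and let $T_{N,1}^\star,\dots,T_{N,M}^\star$ be its values on $M$ independent reference samples, each consisting of $N$ independent draws from a law $F_0$ and each whitened by its own MMLE. The test rejects at level $\alpha$ when
\[
\widehat p_{N,M}=\frac{1+\#\{j:T_{N,j}^\star\ge T_N\}}{M+1}\le\alpha .
\]
\end{definition}

This is the Nagao form of the statistic. By \eqref{eq:trace}, the John form equals $T_N$ and the Ledoit--Wolf form equals $T_N-d/N$, so all three give the same p-value. Also by \eqref{eq:trace},
\begin{equation}\label{eq:stat}
T_N+1=\|\widehat C\|_\tau^2=\|\hK^{-1}\|_{\hS}^2 .
\end{equation}

\subsection{High-dimensional Consistency}

We work under the following assumptions.
\begin{description}
\item[(A1)] The ratios $p/\sqrt N$ and $q/\sqrt N$ have limits in $(0,\infty)$.
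\item[(A2)] The spectral norms of $\Sigma$, $\Sigma_1$, $\Sigma_2$, $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$ are $\cO(1)$.
\item[(A3)] $X_n=\Sigma^{1/2}Z_n$ with $Z_n$ i.i.d.\ and absolutely continuous. The entries of $Z_n$ are independent, with mean zero, variance one, and fourth moments at most a constant $\kappa$. We may take $\kappa\ge3$.
\item[(A4)] The MMLE of the data satisfies $\|\hK-K\|_\tau=o_p(1)$.
\item[(A5)] There is $\Delta_0>0$ such that $\|\Sigma-K\|_\tau\ge\Delta_0$ for large $N$.
\end{description}
These are the assumptions of \citet{masak2026}, except that their (A3) asks for eighth moments. As in their proof, the moment bound is uniform in $N$. They simulate from the law of $Z_1$. We allow any $F_0$ with the properties required of that law in (A3), so Gaussian calibration of non-Gaussian data is included.

Put $\delta_N=\|C-I\|_\tau$. By \eqref{eq:trace} and the identity $\Sigma-K=K^{1/2}(C-I)K^{1/2}$,
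\begin{equation}\label{eq:delta}
\|C\|_\tau^2=1+\delta_N^2\qquad\&\qquad\delta_N\ge\|\Sigma-K\|_\tau/\|K\|_2 .
\end{equation}
Hence $\liminf\delta_N>0$ under (A2) and (A5).

\begin{theorem}\label{thm:main}
Under (A1)--(A5),
\[
T_N\ge\frac dN+\delta_N^2-o_p(1)\qquad\&\qquad\max_{j\le M}T_{N,j}^\star\le\frac dN+o_p(1).
\]
Consequently, $\Prob(\widehat p_{N,M}\le\alpha)\to1$ for every $\alpha\in[1/(M+1),1]$.
\end{theorem}

\subsection{Ingredients of the Proof}

The first lemma is the law of large numbers. It does not involve the MMLE.

\begin{lemma}\label{lem:lln}
Assume (A1). Let $\xi_n=LZ_n$, where $Z_n$ are as in (A3) and $L$ is a deterministic operator with $\|L\|_2=\cO(1)$ and $\tau(LL^\top)=1$. Then $S=N^{-1}\sum_n\xi_n\otimes\xi_n$ satisfies
\[
\|S\|_2=\cO_p(1),\qquad\tau(S)=1+o_p(1),\qquad\|S\|_\tau^2=\|LL^\top\|_\tau^2+\frac dN+o_p(1).
\]
\end{lemma}

The other two lemmas are needed only for the reference samples. For a sample $X_1,\dots,X_N$, let
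\[
\ell=\min_{\|u\|=\|v\|=1}\ \frac1N\sum_{n=1}^N(u^\top X_nv)^2,\qquad u\in\R^p,\ v\in\R^q,
\]
be the smallest empirical variance in a rank-one direction. It gives a deterministic lower bound on the MMLE.

\begin{lemma}\label{lem:mmle}
Whenever the MMLE exists, $\hK\succeq\ell^2\big(2-\tau(\hS)\big)I$.
\end{lemma}

The minimum over all directions is zero if $N<d$. The minimum over rank-one directions behaves much better.

\begin{lemma}\label{lem:net}
Under (A1) and (A3) with $\Sigma=I$, we have $\ell\ge1-o_p(1)$.
\end{lemma}

\section{Connections to Prior Art}\label{sec:art}

The tests, the consistency statements and the idea of comparing $\hK$ with the oracle $K$ are those of \citet{masak2026}. Our argument differs from theirs in three places.
\begin{enumerate}
\item They expand the whitening error in $\hK^{-1/2}-K^{-1/2}$. Passing from (A4) to this difference takes an additional argument, because $\|\hK-K\|_\tau$ can be small while a few eigenvalues of $\hK$ are arbitrarily close to zero. Inequality \eqref{eq:key} below replaces the expansion and uses (A4) as it stands.
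\item They bound the variance of the whole oracle statistic, which leads to three index patterns, Rosenthal's inequality and eighth moments. We keep their device of conditioning on one of two observations, but treat the diagonal terms in $L^1$. Then no case analysis remains.
\item They use the concentration of the simulated statistics without a separate proof, in effect applying (A4) to the reference samples as well. Lemmas~\ref{lem:mmle} and~\ref{lem:net} prove what is needed.
\end{enumerate}

For Gaussian reference samples, the third point could also be settled by quoting \citet{franks2026} or \citet{he2026}. These papers obtain sharp or nearly sharp rates for the MMLE from geodesic convexity and the expansion of random quantum channels. Our two lemmas give far less and exploit $N\gg p+q$, but they are elementary and do not need Gaussianity. \citet[Proposition~6]{sung2026} find the null limit of $T_N$ under four moments, taking a spectral norm rate for the MMLE as a hypothesis. They work with the core covariance of \citet{hoff2023}, which is our $C$, and \eqref{eq:trace} is well known in that setting.

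The probabilistic tools are standard. The limit in Lemma~\ref{lem:lln} and the separation of diagonal from off-diagonal terms are familiar from sphericity testing \citep{ledoit2002,chen2010}. Lemma~\ref{lem:net} rests on the sub-Gaussian lower tail of sums of nonnegative variables \citep{maurer2003}, which \citet{oliveira2013} exploited for empirical covariances under four moments. In the next section we use the principle that dividing by nearly constant norms hardly changes an empirical covariance; see \citet{elkaroui2009} for correlation matrices and \citet{li2019} for spatial signs. What we add is the one-sided use of \eqref{eq:props} and the direct bounds on the MMLE from its likelihood equations.

\section{The Angular Test}\label{sec:ang}

\begin{definition}[\citealp{masak2026}]
Let $U_n=\hK^{-1/2}X_n/\|\hK^{-1/2}X_n\|_F$. The angular statistic is
\[
T_N^{(A)}=\Big\|\frac dN\sum_{n=1}^NU_n\otimes U_n-I\Big\|_\tau^2 .
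\]
Its reference values $T_{N,j}^{(A)\star}$ and its p-value are formed as in Section~\ref{sec:ell}.
\end{definition}

For this test, (A3) and (A4) are replaced by the following conditions.
\begin{description}
\item[(B3)] $X_n=\Sigma^{1/2}Z_n$ with $Z_n$ i.i.d. The law of $Z_n$ is absolutely continuous, has covariance $I$, and is invariant under all orthogonal transformations of $\R^{p\times q}$. The reference law $F_0$ is either this law or the standard Gaussian one.
\item[(B4)] The MMLE of the data satisfies $\|\hK-K\|_2=o_p(1)$.
\end{description}
\citet{masak2026} assume in addition that $\|\Sigma^{-1}\|_2=\cO(1)$. They compare the eigenvalues of the population spatial-sign covariance with those of $C$, expand the perturbed projections $U_n\otimes U_n$, and bound a degenerate U-statistic. The following consequence of Lemma~\ref{lem:lln} replaces these three steps.

\begin{lemma}\label{lem:ang}
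In the setting of Lemma~\ref{lem:lln}, suppose that $\langle X_n,\hK^{-1}X_m\rangle=\rho_n\rho_m\langle\xi_n,P\xi_m\rangle$ for all $n,m$, with random scalars $\rho_n>0$ and a random positive definite $P$ such that
\begin{equation}\label{eq:angcond}
\|P-I\|_\tau=o_p(1)\qquad\&\qquad\max_{n\le N}\big|\langle\xi_n,P\xi_n\rangle/d-1\big|=o_p(1).
\end{equation}
Then $T_N^{(A)}=\|LL^\top\|_\tau^2-1+d/N+o_p(1)$.
\end{lemma}

\begin{theorem}\label{thm:ang}
Under (A1), (A2), (B3), (B4) and (A5),
\[
T_N^{(A)}=\frac dN+\delta_N^2+o_p(1)\qquad\&\qquad T_{N,j}^{(A)\star}=\frac dN+o_p(1),\quad j\le M .
\]
Consequently, the angular test has $\Prob(\widehat p_{N,M}\le\alpha)\to1$ for every $\alpha\in[1/(M+1),1]$.
\end{theorem}

If (B4) is granted for the reference samples too, as it implicitly is in the original proof, the second expansion is the case $\Sigma=I$ of the first, and Sections~\ref{app:anglemma}--\ref{app:ang} are the entire argument. Appendix~\ref{app:radial} shows that this extra hypothesis is not needed. Nothing else depends on that appendix.

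\section{Discussion}

Both tests are consistent for the same reason. Sampling noise contributes $d/N$ to the statistic, non-separability contributes $\delta_N^2$, and estimating the whitening does not close the resulting gap. For the elliptical test this follows from monotonicity, without any two-sided control of $\hK^{-1}$.

The argument is of first order and gives no limiting null distribution. As in \citet{masak2026}, convergence of the MMLE of the data to the pseudo-true parameter remains a hypothesis. It enters Theorem~\ref{thm:main} only through the last term of \eqref{eq:key}.

\begin{thebibliography}{99}

\bibitem[Aston et~al.(2017)]{aston2017}
J.~A.~D. Aston, D.~Pigoli and S.~Tavakoli. Tests for separability in nonparametric covariance operators of random surfaces. \emph{Annals of Statistics}, 45:1431--1461, 2017.

\bibitem[Chen et~al.(2010)]{chen2010}
S.~X. Chen, L.-X. Zhang and P.-S. Zhong. Tests for high-dimensional covariance matrices. \emph{Journal of the American Statistical Association}, 105:810--819, 2010.

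\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366. North-Holland, 2001.

\bibitem[Drton et~al.(2021)]{drton2021}
M.~Drton, S.~Kuriki and P.~Hoff. Existence and uniqueness of the Kronecker covariance MLE. \emph{Annals of Statistics}, 49:2721--2754, 2021.

\bibitem[Dutilleul(1999)]{dutilleul1999}
P.~Dutilleul. The MLE algorithm for the matrix normal distribution. \emph{Journal of Statistical Computation and Simulation}, 64:105--123, 1999.

\bibitem[El~Karoui(2009)]{elkaroui2009}
N.~El~Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Annals of Applied Probability}, 19:2362--2405, 2009.

\bibitem[Franks et~al.(2026)]{franks2026}
C.~Franks, R.~Oliveira, A.~Ramachandran and M.~Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Annals of Statistics}, 54:93--119, 2026.

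\bibitem[He and Cheng(2026)]{he2026}
H.~He and G.~Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.

\bibitem[Hoff et~al.(2023)]{hoff2023}
P.~Hoff, A.~McCormack and A.~R. Zhang. Core shrinkage covariance estimation for matrix-variate data. \emph{Journal of the Royal Statistical Society, Series B}, 85:1659--1679, 2023.

\bibitem[Lata{\l}a(2005)]{latala2005}
R.~Lata{\l}a. Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society}, 133:1273--1282, 2005.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28:1302--1338, 2000.

\bibitem[Ledoit and Wolf(2002)]{ledoit2002}
O.~Ledoit and M.~Wolf. Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Annals of Statistics}, 30:1081--1102, 2002.

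\bibitem[Li et~al.(2019)]{li2019}
W.~Li, Q.~Wang, J.~Yao and W.~Zhou. On eigenvalues of a high-dimensional spatial-sign covariance matrix. arXiv:1901.10549, 2019.

\bibitem[Lu and Zimmerman(2005)]{lu2005}
N.~Lu and D.~L. Zimmerman. The likelihood ratio test for a separable covariance matrix. \emph{Statistics \& Probability Letters}, 73:449--457, 2005.

\bibitem[Masak et~al.(2026)]{masak2026}
T.~Masak, M.~Mayrhofer and U.~Radoji\v{c}i\'c. Testing covariance separability in high dimensions. arXiv:2607.08388, 2026.

\bibitem[Maurer(2003)]{maurer2003}
A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), Article 15, 2003.

\bibitem[Mitchell et~al.(2006)]{mitchell2006}
M.~W. Mitchell, M.~G. Genton and M.~L. Gumpertz. A likelihood ratio test for separability of covariances. \emph{Journal of Multivariate Analysis}, 97:1025--1043, 2006.

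\bibitem[Oliveira(2013)]{oliveira2013}
R.~I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

\bibitem[Pisier(2012)]{pisier2012}
G.~Pisier. Grothendieck's theorem, past and present. \emph{Bulletin of the American Mathematical Society}, 49:237--323, 2012. Section numbers refer to arXiv:1101.4195.

\bibitem[Soloveychik and Trushin(2016)]{soloveychik2016}
I.~Soloveychik and D.~Trushin. Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. \emph{Journal of Multivariate Analysis}, 149:92--113, 2016.

\bibitem[Sung and Hoff(2026)]{sung2026}
B.~Sung and P.~D. Hoff. Testing separability of high-dimensional covariance matrices. arXiv:2506.17463, version of July 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

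By \citet{latala2005}, a $d\times N$ matrix with independent centered entries of variance one and fourth moment at most $\kappa$ has expected spectral norm at most $c\big(\sqrt d+\sqrt N+(\kappa dN)^{1/4}\big)$, where $c$ is universal. Applied to the matrix with columns $\mathrm{vec}(Z_n)$, this gives $\|S\|_2=\cO_p(1)$.

Let $z_1,\dots,z_d$ be the entries of $Z_1$. The variables $z_i^2$ and $z_iz_j$, $i<j$, are uncorrelated. Hence, for self-adjoint $\Gamma$ and $a\in\R^{p\times q}$,
\begin{equation}\label{eq:four}
\var\langle Z_1,\Gamma Z_1\rangle\le(\kappa-1)\|\Gamma\|_F^2\qquad\&\qquad\E\langle a,Z_1\rangle^4\le\kappa\|a\|_F^4 ,
\end{equation}
the second bound being the case $\Gamma=a\otimes a$ of the first. Put $r_n=\|\xi_n\|_F^2/d$ and $h_{nm}=\langle\xi_n,\xi_m\rangle^2/d$, so that
\[
\tau(S)=\frac1N\sum_nr_n\qquad\&\qquad
\|S\|_\tau^2=\frac dN\cdot\frac1N\sum_nr_n^2+\frac1{N^2}\sum_{n\ne m}h_{nm}.
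\]
We have $\E r_n=1$, and \eqref{eq:four} with $\Gamma=L^\top L$ gives $\var r_n=\cO(1/d)$. Thus $r_n$ and $r_n^2$ tend to one in $L^1$, and so do their averages. For $n\ne m$, conditioning on $\xi_m$ and using \eqref{eq:four} gives
\[
\E h_{nm}=\|LL^\top\|_\tau^2=\cO(1)\qquad\&\qquad\E h_{nm}^2\le\kappa\|L\|_2^4\,\E r_m^2=\cO(1).
\]
Each $h_{nm}$ shares an index with at most $4N$ terms and is independent of the others. The last term of $\|S\|_\tau^2$ therefore has variance $\cO(1/N)$ and equals $\|LL^\top\|_\tau^2+o_p(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:mmle}}

Take a spectral decomposition $\hS_2^{-1}=\sum_jb_jv_jv_j^\top$, with $b_j>0$. For a unit vector $u$, \eqref{eq:mmle} gives
\[
u^\top\hS_1u=\frac1q\sum_{j=1}^qb_j\cdot\frac1N\sum_{n=1}^N(u^\top X_nv_j)^2\ge\ell\,\tau(\hS_2^{-1}).
\]
Likewise $\hS_2\succeq\ell\,\tau(\hS_1^{-1})I$. Eigenvalues and normalized traces multiply under $\ot$, so $\hK\succeq\ell^2\tau(\hK^{-1})I$.

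Comparing the values of \eqref{eq:lik} at $\hK$ and at $I$, and using \eqref{eq:trace}, gives $1+\tau(\log\hK)\le\tau(\hS)$. Since $1/x\ge1-\log x$, we get $\tau(\hK^{-1})\ge2-\tau(\hS)$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

Let $f(u,v)=N^{-1}\sum_n(u^\top Z_nv)^2=\langle uv^\top,\hS(uv^\top)\rangle$ and $\varepsilon=N^{-1/8}$. For fixed unit vectors $u,v$, the variable $W=(u^\top Z_1v)^2\ge0$ has $\E W=1$, and $\E W^2\le\kappa$ by \eqref{eq:four}. So $\E e^{-tW}\le1-t+\kappa t^2/2\le e^{-t+\kappa t^2/2}$ for $t\ge0$. Markov's inequality with $t=\varepsilon/\kappa$ gives
\[
\Prob\big(f(u,v)\le1-\varepsilon\big)\le e^{-N\varepsilon^2/(2\kappa)}=e^{-N^{3/4}/(2\kappa)} .
\]
By the usual volume bound, the two unit spheres have $\varepsilon$-nets whose product has at most $(3/\varepsilon)^{p+q}=e^{\cO(\sqrt N\log N)}$ points. With probability tending to one, $f>1-\varepsilon$ at all of them. Passing from $(u,v)$ to the nearest net points moves $uv^\top$ by at most $2\varepsilon$ in Frobenius norm, and so changes $f$ by at most $4\varepsilon\|\hS\|_2$. This is $o_p(1)$ by Lemma~\ref{lem:lln}. \qed

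\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{The data.} Let $S$ be the empirical covariance of $\xi_n=K^{-1/2}X_n$. By (A2) and \eqref{eq:trace}, Lemma~\ref{lem:lln} applies with $L=K^{-1/2}\Sigma^{1/2}$, for which $LL^\top=C$. Put $H=K^{-1/2}\hK K^{-1/2}$. Then $\langle X_n,\hK^{-1}X_m\rangle=\langle\xi_n,H^{-1}\xi_m\rangle$, so $T_N+1=\|H^{-1}\|_S^2$ by \eqref{eq:gram} and \eqref{eq:stat}. Since $x+1/x\ge2$ for $x>0$, we have $I\preceq H^{-1}+(H-I)$. Now \eqref{eq:props} and the triangle inequality give
\begin{equation}\label{eq:key}
\|S\|_\tau=\|I\|_S\le\sqrt{T_N+1}+\|S\|_2\|H-I\|_\tau .
\end{equation}
The last term is $o_p(1)$, because $\|H-I\|_\tau\le\|K^{-1}\|_2\|\hK-K\|_\tau$. By Lemma~\ref{lem:lln} and \eqref{eq:delta}, $\|S\|_\tau^2=1+\delta_N^2+d/N+o_p(1)$, which is $\cO_p(1)$. Hence $T_N\ge d/N+\delta_N^2-o_p(1)$.

\emph{A reference sample.} Now let $\hS$, $\hK$ and $\ell$ be computed from the $j$-th reference sample. Lemma~\ref{lem:lln} with $L=I$ gives $\tau(\hS)=1+o_p(1)$, so Lemmas~\ref{lem:mmle} and~\ref{lem:net} give $\|\hK^{-1}\|_2\le1+o_p(1)$. By \eqref{eq:stat}, monotonicity and Lemma~\ref{lem:lln},
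\[
T_{N,j}^\star+1=\|\hK^{-1}\|_{\hS}^2\le\|\hK^{-1}\|_2^2\,\|\hS\|_\tau^2\le1+\frac dN+o_p(1).
\]

Since $M$ is fixed and $\liminf\delta_N>0$, the statistic $T_N$ exceeds all $M$ reference values with probability tending to one. On that event $\widehat p_{N,M}=1/(M+1)\le\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:ang}}\label{app:anglemma}

The operator $(d/N)\sum_nU_n\otimes U_n$ has normalized trace one, and the $\rho_n$ cancel in $\langle U_n,U_m\rangle$. By \eqref{eq:angcond} and \eqref{eq:gram},
\[
T_N^{(A)}+1=\frac d{N^2}\sum_{n,m}\frac{\langle\xi_n,P\xi_m\rangle^2}{\langle\xi_n,P\xi_n\rangle\langle\xi_m,P\xi_m\rangle}=\big(1+o_p(1)\big)\|P\|_S^2 .
\]
By \eqref{eq:props}, $\|P\|_S$ differs from $\|S\|_\tau$ by at most $\|S\|_2\|P-I\|_\tau=o_p(1)$. Lemma~\ref{lem:lln} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:ang}}\label{app:ang}

By orthogonal invariance we may write $Z_n=R_nG_n/\|G_n\|_F$, where the $G_n$ are independent standard Gaussian matrices and the i.i.d.\ radii $R_n>0$ are independent of them. Put $\xi_n=K^{-1/2}\Sigma^{1/2}G_n\sim\mathcal N(0,C)$. Lemma~1 of \citet{laurent2000} gives
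\[
\Prob\Big(\big|\|\xi_n\|_F^2-\tr C\big|\ge2\|C\|_F\sqrt t+2\|C\|_2\,t\Big)\le2e^{-t},\qquad t>0 .
\]
Taking $t=2\log N$, and doing the same with $I$ in place of $C$, we obtain
\begin{equation}\label{eq:norms}
\max_{n\le N}\big|\|\xi_n\|_F^2/d-1\big|=o_p(1)\qquad\&\qquad\max_{n\le N}\big|\|G_n\|_F^2/d-1\big|=o_p(1).
\end{equation}
By (A2) and (B4), $H=K^{-1/2}\hK K^{-1/2}$ satisfies $\|H-I\|_2=o_p(1)$, and hence so does $H^{-1}$. Lemma~\ref{lem:ang} therefore applies with $P=H^{-1}$ and $\rho_n=R_n/\|G_n\|_F$. In view of \eqref{eq:delta}, this is the first expansion.

The argument did not use (A5). With $\Sigma=K=I$, it gives the second expansion if the reference samples satisfy (B4). Without that hypothesis, the second expansion is Proposition~\ref{prop:radial} below. Consistency follows as in Theorem~\ref{thm:main}. \qed

\section{Reference Samples with a General Radial Law}\label{app:radial}

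Under (B3) the law of the radii may change with $N$ and need not have a fourth moment, so Lemma~\ref{lem:net} is not available. We show that (B4) for the data already restricts the radii enough.

\begin{proposition}\label{prop:radial}
Under (A1), (A2), (B3) and (B4), $T_{N,j}^{(A)\star}=d/N+o_p(1)$.
\end{proposition}

We use the bound
\begin{equation}\label{eq:gauss}
\Prob\big(\|G\|_2\ge\sqrt p+\sqrt q+t\big)\le e^{-t^2/2},\qquad t\ge0,
\end{equation}
for a standard Gaussian $p\times q$ matrix \citep[Theorem~II.13]{davidson2001}, together with the next lemma. The moment argument in its proof is due to \citet[Section~16]{pisier2012} and was applied to the MMLE by \citet{franks2026}. We repeat it because we need real rectangular matrices with unequal weights.

\begin{lemma}\label{lem:pisier}
Assume (A1). Let $G_n$ be independent standard Gaussian $p\times q$ matrices, let $w_n\ge0$ be constants with sum one, and put $\sigma^2=\sum_nw_n^2$. Then
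\[
\Big\|\frac1q\sum_nw_nG_nG_n^\top-I\Big\|_2
\qquad\&\qquad
\sup_{\|A\|_\tau\le1}\Big\|\frac1p\sum_nw_nG_n^\top AG_n-\tau(A)I\Big\|_\tau
\]
both have expectation $\cO(\sigma)$, uniformly in the weights.
\end{lemma}

\begin{proof}
The two quantities are $q^{-1}$ and $d^{-1/2}$ times $\|\sum_nw_n\{\beta(G_n,G_n)-\E\beta(G_n,G_n)\}\|_2$, where $\beta(G,G')$ is $GG'^\top$ and the Kronecker product $G\kr G'$, respectively. Let $G_n'$ be independent copies. The matrices $D_n^\pm=(G_n\pm G_n')/\sqrt2$ are again independent and standard Gaussian, and
\[
\beta(G_n,G_n)-\beta(G_n',G_n')=\beta(D_n^+,D_n^-)+\beta(D_n^-,D_n^+).
\]
By Jensen's inequality it thus suffices to show $\E\|B\|_2=\cO(\sigma p)$ for $B=\sum_nw_n\beta(G_n,G_n')$.

In the first case, $B$ is distributed as $G_0(\sum_nw_n^2G_n'G_n'^\top)^{1/2}$ with an independent standard Gaussian $p\times p$ matrix $G_0$. So $\E\|B\|_2\le\sigma\,\E\|G_0\|_2\,(\E\|G_1\|_2^2)^{1/2}=\cO(\sigma p)$ by \eqref{eq:gauss}.

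In the second case, put $\mu=\E\tr\big((G_1G_1^\top)^p\big)$. For $\mathbf n=(n_1,\dots,n_{2p})$, let $w_{\mathbf n}=\prod_iw_{n_i}$ and $t_{\mathbf n}=\E\tr(G_{n_1}G_{n_2}^\top\cdots G_{n_{2p-1}}G_{n_{2p}}^\top)$. Monomials in independent standard Gaussians have nonnegative means, so $t_{\mathbf n}\ge0$. H\"older's inequality, for Schatten norms and then for expectations, gives $t_{\mathbf n}\le\mu$. Since $\sum_nw_nG_n$ is distributed as $\sigma G_1$,
\[
\E\|B\|_2^{2p}\le\E\tr\big((BB^\top)^p\big)=\sum_{\mathbf n}w_{\mathbf n}t_{\mathbf n}^2\le\mu\sum_{\mathbf n}w_{\mathbf n}t_{\mathbf n}=\sigma^{2p}\mu^2 .
\]
Finally, $\mu^{1/p}\le(p\,\E\|G_1\|_2^{2p})^{1/p}=\cO(p)$ by \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radial}]
Write the reference sample as $Z_n=R_nG_n/\|G_n\|_F$, as in Section~\ref{app:ang}, and put $w_n=R_n^2/\sum_mR_m^2$.

\emph{Step 1: $\max_nw_n=o_p(1)$.} For Gaussian $F_0$ this follows from \eqref{eq:norms}. Otherwise the radii have the same law as those of the data, so in this step we may work with the data. The variables $W_n=\|K^{-1/2}X_n\|_F^2/(Nd)$ are i.i.d., with mean $1/N$ by \eqref{eq:trace}. Because $\|H-I\|_2=o_p(1)$,
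\[
\sum_nW_n=\tau(K^{-1}\hS)=\big(1+o_p(1)\big)\tau(\hK^{-1}\hS)=1+o_p(1).
\]
Bounded convergence gives $(\E e^{-W_1})^N\to e^{-1}$, and so $N(1-\E e^{-W_1})\to1$. Equivalently, $N\E\phi(W_1)\to0$ for $\phi(x)=e^{-x}-1+x$, which is positive and increasing on $(0,\infty)$. Thus $\Prob(\max_nW_n>\varepsilon)\le N\E\phi(W_1)/\phi(\varepsilon)\to0$ for every $\varepsilon>0$. By \eqref{eq:norms}, $W_n=(1+o_p(1))R_n^2/(Nd)$ uniformly in $n$, and the claim follows.

\emph{Step 2: the inverse factors are nearly scalar.} From here on, hats refer to the reference sample. A common rescaling of the sample leaves the angular statistic unchanged, so we may assume $\sum_nR_n^2=Nd$. Then $Z_n/\sqrt N=c_n\sqrt{w_n}\,G_n$, where $c_n=\sqrt d/\|G_n\|_F=1+o_p(1)$ uniformly in $n$. Apply Lemma~\ref{lem:pisier} conditionally on the radii, noting that $\sigma^2\le\max_nw_n$. With $A=\hS_1^{-1}$, the lemma and \eqref{eq:mmle} give
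\[
\frac1{Nq}\sum_nZ_nZ_n^\top\succeq\big(1-o_p(1)\big)I\qquad\&\qquad\|\hS_2\|_\tau\le\tau(A)+o_p(1)\|A\|_\tau .
\]
Here the $c_n$ were replaced by their minimum or maximum, which is allowed because all summands are positive semi-definite. By \eqref{eq:mmle}, the matrices $Y_n=\hS_1^{-1/2}Z_n\hS_2^{-1/2}$ satisfy $\sum_nY_nY_n^\top=NqI$ and $\sum_nY_n^\top Y_n=NpI$. The Cauchy--Schwarz inequality now yields
\[
\big(1-o_p(1)\big)\|A\|_\tau^2\le\frac1{Nd}\sum_n\|AZ_n\|_F^2=\frac1{Nd}\sum_n\langle AY_n,Y_n\hS_2\rangle\le\|A\|_\tau\|\hS_2\|_\tau .
\]
Hence $\|A\|_\tau\le(1+o_p(1))\tau(A)$. Transposing the sample gives the same bound for $\hS_2^{-1}$. The normalized factors $A_i=\hS_i^{-1}/\tau(\hS_i^{-1})$ therefore satisfy $\|A_i-I\|_\tau^2=\|A_i\|_\tau^2-1=o_p(1)$ for $i=1,2$.

\emph{Step 3: conclusion.} The operator $P=A_1\ot A_2$ is a positive multiple of $\hK^{-1}$, and $\|P-I\|_\tau^2=\|A_1\|_\tau^2\|A_2\|_\tau^2-1=o_p(1)$. Moreover,
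\[
\begin{split}
\big|\langle G_n,(P-I)G_n\rangle\big|&=\big|\langle(A_1-I)G_n,G_nA_2\rangle+\langle G_n,G_n(A_2-I)\rangle\big|\\
&\le\sqrt d\,\|G_n\|_2^2\big(\|A_1-I\|_\tau\|A_2\|_\tau+\|A_2-I\|_\tau\big).
\end{split}
\]
By \eqref{eq:gauss}, $\max_n\|G_n\|_2^2=\cO_p(\sqrt d)$, so this bound is $o_p(d)$ uniformly in $n$. Together with \eqref{eq:norms}, this verifies \eqref{eq:angcond} for $\xi_n=G_n$. Lemma~\ref{lem:ang} with $L=I$ completes the proof.
\end{proof}

\end{document}
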